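# On the cost of Bayesian learning in linear economic models

Claude

*Autonomous unpublished manuscript*

### How many equations are enough?

**Abstract.** I determine the order of the loss of an agent who optimally controls a linear regression with unknown coefficients and sees a bounded i.i.d. exogenous variable before acting. Rewards are smooth, strictly concave and sensitive to the outcome, optima are interior, shocks have finite variance and Fisher information, and the prior has a positive continuous density on a box. A monopolist with everywhere curved marginal cost and one demand shifter taking at least three values learns the demand curve, as in Nyarko (1991). Yet if the shifter's coefficient can be near zero, the loss at discount factor $\delta$ has exact order $(1-\delta)^{-3/8}$, and no cost or utility function in this class gives a lower order. For generic payoffs, two more equations than unknowns guarantee a logarithmic loss, and twice as many equations as unknowns guarantee complete learning from every prior on the box. Neither count can be lowered.

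## 1. Introduction

Consider an agent who at each date sees an exogenous vector $z_t\in\mathbb R^d$, chooses an action $x_t$, and then observes

$$y_t=\alpha+\phi\cdot z_t+\beta x_t+\varepsilon_t. \tag{1}$$

The $K=d+2$ coefficients are unknown. Nyarko (1991) showed that each limit point of the regressors teaches a Bayesian one linear equation in these unknowns. Each value of $z$ supplies a limit point, and the equations have full rank if the limiting action is nonlinear in $z$. His proposition 4.4 concludes, for $d=1$, that learning is complete if $z$ takes at least three values and the graph of the one-period optimal rule never has three collinear points. His leading application is a monopolist whose cost is not quadratic.

This learning appears to be almost free, since the agent varies the action for reasons unrelated to experimentation. Let $T=1/(1-\delta)$ be the effective horizon. One might hope to strengthen the proposition to the usual parametric conclusions: a mean squared error of order $1/t$, and a loss of order $\log T$ relative to an agent who knows the coefficients.

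We show that both conclusions can fail, even for the monopolist, and we find the order of the loss exactly. We assume smooth, strictly concave rewards that are sensitive to the outcome, interior optima, bounded $z$, regular shocks, and a positive continuous prior density on a box (A1–A4 below). Let $\lambda(\theta)$ be the smallest eigenvalue of the moment matrix of the regressors chosen by an agent who knows the parameter $\theta$. In section 2 we prove that the loss under the optimal policy has the order of

$$\mathrm E\,\frac{\log(1+\lambda(\theta)\sqrt T)}{\lambda(\theta)}.$$

With normal shocks we also find the leading constant in the logarithmic and squared-logarithmic cases below. The formula has two applications.

In section 3 we count equations. Suppose that $z$ takes $m$ values, that the payoff is generic, and that the equations lose rank at some parameter in the box. For $m=K$, which is Nyarko's count, such parameters have probability zero, but the loss has order $T^{1/4}$. For $m=K+1$ it has order $\log^2T$, and from $m=K+2$ on it has order $\log T$. Generically the exceptional parameters disappear when $m\ge2K$, and they need not disappear sooner.

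In section 4 we study a monopolist who cannot rule out small values of $\phi$. Here no number of equations suffices. With one demand shifter the loss has order at least $T^{3/8}$, whatever the cost function or the attitude to risk. For a risk-neutral monopolist whose shifters have a support with nonempty interior, we classify the loss over convex analytic expected costs, subject to an endpoint condition. A logarithmic loss requires at least five shifters.

Section 5 concludes, and the proofs are in the appendix.

*Relation to earlier work*

Kiefer and Nyarko (1989) studied incomplete learning in (1) without $z$. Kaji et al. (2026a, b) recently showed that it is the typical outcome of that model under normal priors and shocks. Our A3 corresponds to their outcome-relevance condition.

The extreme orders $\sqrt T$ and $\log T$ are familiar. They appear in pricing [Broder and Rusmevichientong (2012), Keskin and Zeevi (2014)] and in linear-quadratic control [Cassel et al. (2020)]. With covariates and linear pricing rules, Ban and Keskin (2021) obtain the first up to logarithms. Qiang and Bayati (2016) obtain the second when mean demand at an incumbent price is known.

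The closest predecessor of the integrand above is the inverse-square law of Bu et al. (2022). It interpolates between the two orders, up to logarithms, for a seller with historical data. In our model the free information comes from the curvature of the agent's own rule, and the bounds have no logarithmic gap, so they can be integrated to give an exact order. To our knowledge the resulting exponents and counts are new for this model.

Several ideas are borrowed. Bounding Fisher information by regret inside the van Trees inequality is the method of Keskin and Zeevi (2014). Experimenting only when information is short follows den Boer and Zwart (2014) and Bastani et al. (2021). Our unbiased estimator adapts that of Dani et al. (2007). Lai (1987) obtained a $\log^2T$ Bayes loss for bandits by integrating local bounds, and Watanabe (2009) relates learning rates to volumes of sublevel sets. The two counts have static analogues. Two-stage least squares needs two surplus instruments to have a variance [Kinal (1980)], and a doubling of dimension appears in generic identification [McManus (1992)].

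## 2. The cost of learning

### 2.1. Model

We use model B of Nyarko (1991), allowing $z$ to be a vector. Put $\theta=(\alpha,\phi,\beta)$ and $f(x,z)=(1,z,x)$, so that (1) reads $y_t=\theta\cdot f(x_t,z_t)+\varepsilon_t$. A policy chooses $x_t$ in a compact interval $\bar X$, using $z_t$, the past observations, and possibly independent randomization. Utility is $u(x,z,y)$. Define

$$U(x,z,y)=\mathrm E\,u(x,z,y+\varepsilon_1),\qquad r(x,z,\theta)=U(x,z,\theta\cdot f(x,z)).$$

The parameter lies in a compact box $B\subset\mathbb R^K$ with nonempty interior. Let $B'$ be a compact box containing $B$ in its interior. We maintain the following assumptions.

**A1.** The $z_t$ are i.i.d. with a known law, whose support $Z$ is compact and lies in no hyperplane. The $\varepsilon_t$ are i.i.d. with mean zero and variance $\sigma^2<\infty$. They have a known absolutely continuous density $g$ with $J=\int g'^2/g<\infty$. The parameter and the two sequences are independent.

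**A2.** $U$ is infinitely differentiable in $(x,y)$, and it and its derivatives are jointly continuous in $(x,z,y)$. For $\theta\in B'$ and $z\in Z$ we have $r_{xx}<0$ on $\bar X$, and the maximizer $h(\theta,z)$ of $r$ is interior.

**A3.** For each $\theta\in B$ there is a $z\in Z$ such that $U_y\ne0$ at the action $h(\theta,z)$ and its mean outcome.

**A4.** The prior $\mu_0$ has a continuous, strictly positive density on $B$.

The one-period loss is $\ell(x,z,\theta)=r(h(\theta,z),z,\theta)-r(x,z,\theta)$. Writing $\ell_t=\ell(x_t,z_t,\theta)$, set

$$L(\delta)=\inf\ \mathrm E\sum_{t\ge1}\delta^{t-1}\ell_t,\qquad L^*(\delta)=\inf\ \sup_{\theta\in B}\mathrm E_\theta\sum_{t\ge1}\delta^{t-1}\ell_t,$$

with infima over policies. Thus $L$ is the full-information value minus the value of Nyarko's control problem, and $L^*$ is its worst-case counterpart.

The letters $c,C$ denote positive constants that depend on the model and the prior. They do not depend on the date, the horizon, the parameter or the policy. We write $a\asymp b$ for $cb\le a\le Cb$. Statements involving $\log T$ or a power of $T$ refer to $\delta\to1$.

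### 2.2. The order of the loss

With $f$ and $A=-r_{xx}$ evaluated at $x=h(\theta,z)$, define

$$M(\theta)=\mathrm E_z[ff'],\qquad H(\theta)=\tfrac12\mathrm E_z[A\,\nabla_\theta h\,\nabla_\theta h'].$$

Let $\lambda(\theta)$ be the smallest eigenvalue of $M(\theta)$. Let $\kappa(\theta)$ be the root-mean-square distance of $h(\theta,\cdot)$ from the affine functions of $z$. Lemma A.1 shows that $\lambda\asymp\kappa^2$, so either quantity measures the nonlinearity of the rule. Put

$$G_T(\lambda)=\frac12\int_0^T\frac{dt}{\sqrt t+\lambda t}=\frac{\log(1+\lambda\sqrt T)}{\lambda},\qquad G_T(0)=\sqrt T. \tag{2}$$

**Theorem 2.1.** *Under A1–A4, for all $\delta\in(0,1)$ and $T=1/(1-\delta)$,*

$$L(\delta)\asymp\mathrm E\,G_T(\lambda(\theta)),\qquad L^*(\delta)\asymp G_T\big(\min_B\lambda\big).$$

*A single policy, independent of $\delta$ and of the prior density, attains both orders.*

The denominator in (2) adds two sources of information. By date $t$ the nonlinearity of the rule supplies precision $\lambda t$ at no cost. If this falls short of $\sqrt t$, it pays to make up the difference by experiments.

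**Theorem 2.2.** *Suppose in addition that the shocks are normal and that $\mu_0(\kappa\le s)=O(s^2)$ as $s\to0$. Put $\Psi=\operatorname{tr}(HM^{-1})$. Then, as $\delta\to1$,*

$$L(\delta)\sim2\sigma^2\,\mathrm E\big[\Psi\log(1+\lambda\sqrt T)\big].$$

*In particular, $L(\delta)\sim\sigma^2\,\mathrm E[\Psi]\log T$ if $\mathrm E\,\kappa^{-2}<\infty$.*

To apply Theorem 2.1 one needs only the probability that the rule is nearly linear.

**Corollary 2.3.** *Under A1–A4, suppose that $\mu_0(\kappa\le s)\asymp s^\nu$ as $s\to0$. Then*

$$L(\delta)\asymp\begin{cases}T^{(2-\nu)/4},&0\le\nu<2,\\ \log^2T,&\nu=2,\\ \log T,&\nu>2.\end{cases} \tag{3}$$

*If instead $\mu_0(\kappa\le s)\asymp s^\nu\log(1/s)$ with $0<\nu<2$, then $L(\delta)\asymp T^{(2-\nu)/4}\log T$.*

The lower bound also limits how fast an agent with a fixed discount factor can learn.

**Proposition 2.4.** *Under A1–A4, fix $\delta\in(0,1)$ and an optimal policy, and let $\theta_t$ be the posterior mean after date $t$. For every $n\ge1$,*

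$$\sum_{t=0}^{n-1}\mathrm E|\theta_t-\theta|^2\ge c(1-\delta)\,\mathrm E\,G_n(\lambda(\theta)).$$

## 3. The number of surplus equations

Nyarko imposes nonlinearity at every belief. It suffices to impose it at point beliefs, and at interior parameters it cannot be dispensed with.

**Proposition 3.1.** *Assume A1–A3 and fix $\delta\in(0,1)$.*

*(i) If $\lambda>0$ on $B$, then for every prior on $B$ and every optimal policy the posterior converges almost surely to the point mass at $\theta$.*

*(ii) If $\lambda$ vanishes at an interior point of $B$, there is a two-point prior under which the posterior never moves, for any optimal policy.*

Part (ii) uses the familiar comparison between the second-order cost and the second-order value of a small experiment [see McLennan (1984), Kiefer and Nyarko (1989), and Kaji et al. (2026b)].

Now let $Z$ consist of $m$ points, so that there are $m$ equations. By A1, $m\ge K-1$. If $m=K-1$, every rule is affine on $Z$ and $L\asymp\sqrt T$. For larger $m$ we consider generic payoffs, in the following sense. Replace $u$ by $u+\tau(z)x$, where the subsidy $\tau\in\mathbb R^m$ lies in an open ball about zero that is small enough to preserve A2 and A3.

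**Theorem 3.2.** *Assume A1–A4 and $m\ge K$. For Lebesgue-almost every such $\tau$, one of the following holds.*

*(a) We have $\lambda>0$ on $B$. Then $L\asymp L^*\asymp\log T$, and learning is complete from every prior on $B$.*

*(b) The function $\lambda$ vanishes on a null set that meets the interior of $B$. Then $L^*\asymp\sqrt T$, for each $\delta$ some prior prevents learning, and*

$$L(\delta)\asymp\begin{cases}T^{1/4},&m=K,\\ \log^2T,&m=K+1,\\ \log T,&m\ge K+2.\end{cases}$$

*If $m\ge2K$, then (a) holds for almost every $\tau$.*

The reason is that a rule on $m$ points must satisfy $m-K+1$ restrictions to be affine. This number becomes the exponent $\nu$ in (3). When it exceeds $K$, the parameter has too few coordinates to satisfy the restrictions.

*Example (the counts are sharp).* Let $K\le m\le2K-1$, and let any $d+1$ points of $Z$ be affinely independent. Partition $Z$ into sets with $|Z_0|=d+1$, $|Z_1|\le d+1$ and $|Z_2|\le1$. Take $\bar X=[-1,1]$, small boxes $B,B'$ centered at zero, and

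$$u(x,z,y)=-\tfrac12x^2+\big(1+x\,1_{Z_1}(z)+1_{Z_2}(z)\big)y.$$

Then A2 and A3 hold, and

$$h(\theta,z)=\frac{(\alpha+\phi\cdot z)1_{Z_1}(z)+\beta(1+1_{Z_2}(z))}{1-2\beta1_{Z_1}(z)}.$$

At $\theta=0$ the rule is zero. Its partial derivatives in $\theta$ there, together with the constants, span all functions supported on $Z_1\cup Z_2$. Together with the affine functions they therefore span $\mathbb R^Z$. By the implicit function theorem, for every small $\tau$ the rule is affine at some interior parameter. Hence (b) holds for almost every small $\tau$.

In Nyarko's case, $K=3$, the sharp generic counts are thus five values of $z$ for a logarithmic Bayes loss and six for complete learning from every prior.

## 4. The monopolist with unknown demand curve

Now $x$ is a price and $y$ is the quantity sold. The shifter $z$ affects utility only through sales, and this makes the problem nongeneric.

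**Proposition 4.1.** *Assume A1–A4. Suppose that $u$ does not depend on $z$ and that $B$ meets $\{\phi=0\}$. Then $L(\delta)\ge cT^{(4-d)/8}$ for $d=1,2,3$, and $L(\delta)\ge c\log^2T$ for $d=4$.*

The optimal price is a smooth function of $\alpha+\phi\cdot z$ and $\beta$. Its nonlinear part therefore has size at most $|\phi|^2$, and it supplies precision at most $T|\phi|^4$, up to constants. This is less than $\sqrt T$ when $|\phi|<T^{-1/8}$. That event has probability of order $T^{-d/8}$, and on it the monopolist loses an amount of order $\sqrt T$.

We take up Nyarko's three cases in turn. Throughout, $\beta<0$ on $B'$, the box $B$ meets $\{\phi=0\}$, and full-information prices are interior with positive expected sales.

In the first two cases utility is revenue minus a convex cost. Let $\mathrm{MC}(q)$ be the derivative of expected cost with respect to expected sales $q$, assumed smooth. Given the demand intercept $a=\alpha+\phi\cdot z$, optimal sales $q(a,\beta)$ and price $p(a,\beta)$ solve

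$$2q-\beta\,\mathrm{MC}(q)=a,\qquad p=(q-a)/\beta.$$

We have $r_{xx}=2\beta-\beta^2\mathrm{MC}'<0$, and $U_y=-q/\beta>0$ at the optimum, so A2 and A3 hold. Differentiation gives

$$q_a=\frac1{2-\beta\,\mathrm{MC}'(q)}>0,\qquad p_a>0,\qquad p_{aa}=\mathrm{MC}''(q)\,q_a^3. \tag{4}$$

*Case I: Zero or quadratic cost.* Here $\lambda\equiv0$, and Theorem 2.1 returns the familiar order $\sqrt T$.

*Case II: Other convex costs.* Suppose first that marginal cost is curved everywhere. An exponential cost with normal shocks is an example.

**Theorem 4.2.** *In this setting let $d=1$, let $Z$ have at least three points, and let $\mathrm{MC}''$ have no zero.*

*(i) At every belief on $B$ that is not concentrated on $\{\phi=0\}$, the one-period optimal price is strictly convex or strictly concave in $z$ on the convex hull of $Z$. Every optimal policy learns $\theta$ almost surely.*

*(ii) The loss satisfies $L(\delta)\asymp(1-\delta)^{-3/8}$.*

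*(iii) For every $\delta\in(0,1)$ and every optimal policy, $\limsup_t t^{5/8}\,\mathrm E|\theta_t-\theta|^2>0$.*

By (i), Nyarko's nonlinearity assumption holds almost surely at every posterior, including the limiting one. Parts (ii) and (iii) show that it gives neither a logarithmic loss nor a mean squared error of order $1/t$.

Next suppose that $\mathrm{MC}$ is real analytic. With normal shocks this is true for every convex cost of at most exponential growth. Let

$$\mathcal Q=\{q(\alpha,\beta):(\alpha,0,\beta)\in B\}$$

be the interval of sales levels that can be optimal when the shifters are irrelevant.

**Theorem 4.3.** *In this setting let $Z\subset\mathbb R^d$ have nonempty interior, let $\mathrm{MC}$ be real analytic, and let $\mathrm{MC}''\neq0$ at the endpoints of $\mathcal Q$. Let $j$ be the highest order of a zero of $\mathrm{MC}''$ in $\mathcal Q$, with $j=0$ if there is none. Then $L$ is given by (3) with*

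$$\nu=\min\Big\{\frac d2,\ \frac{d+1}{j+2}\Big\},$$

*except that there is an additional factor $\log T$ when $jd=2$.*

With one shifter, the loss has order $T^{3/8}$ for $j\le1$, order $T^{3/8}\log T$ for $j=2$, and order $T^{(j+1)/(2j+4)}$ for $j\ge3$. For $j=0$ the orders are as follows, so every bound in Proposition 4.1 is attained.

| Number of shifters | 1 | 2 | 3 | 4 | 5 or more |
|---|---|---|---|---|---|
| Order of the loss | $T^{3/8}$ | $T^{1/4}$ | $T^{1/8}$ | $\log^2T$ | $\log T$ |

*Case III: Risk aversion.* Proposition 4.1 covers every utility of profit satisfying A2 and A3, so risk aversion cannot improve on the table. It need not help at all. With zero cost, normal shocks and constant absolute risk aversion $\rho$, the full-information price is $(\alpha+\phi\cdot z)/(\rho\sigma^2-2\beta)$. This is affine in $z$, and the loss has order $\sqrt T$.

## 5. Conclusion

Counting equations shows whether the coefficients will be learned. Under A1–A4, the cost of learning them is determined by the probability that the equations are nearly dependent. For generic payoffs each surplus equation lowers the order of that probability, and two surplus equations guarantee a logarithmic loss. For a monopolist whose shifters may be weak, the number of shifters matters as well.

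We have not found the leading constants when the loss grows like a power of $T$. Nor do we claim that the exponent $5/8$ in Theorem 4.2(iii) is attained by an agent with a fixed discount factor.

## Appendix

We write $\preceq$ for the positive semidefinite order, $I$ for the identity matrix, and $\|\cdot\|$ for the root-mean-square norm in $z$. The last coordinate of $v\in\mathbb R^K$ is $v_K$, and the last unit vector is $e$. Subscripted constants may also depend on their subscript.

By A2 and compactness, $h$ is smooth in $\theta$ with bounded derivatives, and it stays a positive distance from the endpoints of $\bar X$. Moreover

$$c(x-h)^2\le\ell\le C(x-h)^2,\qquad\big|\ell-\tfrac12A(x-h)^2\big|\le C|x-h|^3. \tag{5}$$

**Lemma A.1.** *On $B'$, the function $\sqrt\lambda$ is Lipschitz, $\lambda\le1$, and $\lambda\asymp\kappa^2$. On $B$, for $0\le s\le1$ with $\lambda+s>0$,*

$$\operatorname{tr}\big(H(M+sI)^{-1}\big)\asymp(\lambda+s)^{-1}. \tag{6}$$

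*Proof.* Since $\sqrt{v'Mv}=\|v\cdot f\|$ and $h$ is Lipschitz,

$$\Big|\sqrt{v'M(\theta)v}-\sqrt{v'M(\tilde\theta)v}\Big|\le C|v|\,|\theta-\tilde\theta|. \tag{7}$$

Hence $\sqrt\lambda$ is Lipschitz. Also $\lambda\le M_{11}=1$.

Minimizing $v'Mv$ subject to $v_K=1$ gives $\lambda\le\kappa^2$. Conversely, let $v$ be a unit vector. Then $\|v\cdot f\|\ge|v_K|\kappa$, and by A1, $\|v\cdot f\|\ge c$ whenever $|v_K|$ is small enough. As $\kappa$ is bounded, $\lambda\ge c\kappa^2$.

The upper bound in (6) is clear. For the lower bound, differentiate the first-order condition $U_x+\beta U_y=0$ in the direction $v$:

$$A\,(v\cdot\nabla h)=(U_{xy}+\beta U_{yy})(v\cdot f)+v_KU_y. \tag{8}$$

If $v'(H+M)v=0$, then $v\cdot f$ and $v\cdot\nabla h$ vanish on $Z$. By (8) and A3 we get $v_K=0$, and then $v=0$ by A1. Also $H\ne0$. Otherwise (8), applied to the first and then the last unit vector, would give $U_y=0$ on $Z$. By compactness, $H+M\succeq c_1I$ and $\operatorname{tr}H\ge c_1$ for some $c_1>0$.

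If $\lambda\le c_1/2$, a unit eigenvector $v$ for $\lambda$ has $v'Hv\ge c_1/2$, which gives (6). If $\lambda>c_1/2$, both sides of (6) lie between positive constants. ∎

For a given policy let $R_n(\theta)=\mathrm E_\theta\sum_{t\le n}\ell_t$. Define

$$\lambda_n=\lambda+n^{-1/2},\qquad\Gamma_n=2\Psi\log(1+\lambda\sqrt n),$$

with $\Gamma_n=0$ where $\lambda=0$.

**Lemma A.2.** *For every policy and every $n\ge1$,*

$$\mathrm E R_n\ge c\,\mathrm E\,G_n(\lambda),\qquad\sup_BR_n\ge c\,G_n\big(\min_B\lambda\big).$$

*Moreover, for each $\zeta\in(0,1)$,*

$$\mathrm ER_n\ge(1-\zeta)J^{-1}\,\mathrm E\,\Gamma_n-C_\zeta\,\mathrm E\,\lambda_n^{-1}.$$

*Proof.* We use the van Trees inequality [Gill and Levit (1995)] in the following form. Let the likelihood be absolutely continuous in each coordinate of $\theta$, with mean-zero score and information matrix $\mathcal I(\theta)$. Let the prior $\pi$ have a smooth, compactly supported density with finite information matrix $\mathcal I_\pi$. Then, for smooth $\psi$ and any estimator $\hat\psi$,

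$$\mathrm E_\pi(\hat\psi-\psi)^2\ge(\mathrm E_\pi\nabla\psi)'\,(\mathrm E_\pi\mathcal I+\mathcal I_\pi)^{-1}(\mathrm E_\pi\nabla\psi). \tag{9}$$

*Step 1: Localization.* Fix a small $\eta>0$. Halve $B$ repeatedly in all coordinates, stopping at a sub-box $Q$ as soon as $\operatorname{diam}Q\le\eta\min_Q\sqrt{\lambda_n}$. Since $n^{-1/2}\le\lambda_n\le2$, this gives a finite partition, and $B$ itself is split. The parent of $Q$ fails the stopping test, and $\sqrt{\lambda_n}$ is Lipschitz uniformly in $n$. Therefore

$$\tfrac13\eta\sqrt{\lambda_n(\theta^0)}\le\operatorname{diam}Q\le\eta\sqrt{\lambda_n(\theta^0)}\quad\text{for all }\theta^0\in Q. \tag{10}$$

Choose a probability density on $B$ that is at most $(1+\eta)/\operatorname{vol}B$ and is the square of a smooth function supported in the interior. Let $\pi_Q$ be its rescaled copy on $Q$. By A4,

$$\mu_0\ge(1-o(1))\sum_Q\mu_0(Q)\,\pi_Q, \tag{11}$$

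where $o(1)\to0$ as $\eta\to0$, uniformly in $n$.

Fix $Q$ and any $\theta^0\in Q$, and put $R_Q=\int R_n\,d\pi_Q$. In Steps 2 and 3, expectations are under $\pi_Q$, while $M,H,\lambda,\lambda_n,\Psi,\Gamma_n$ are evaluated at $\theta^0$. Set $M_n=M+n^{-1/2}I$ and $\Psi_n=\operatorname{tr}(HM_n^{-1})$.

*Step 2: Information.* Let $f_i=f(x_i,z_i)$. The likelihood of the data before date $t$, including the randomization, is proportional to $\prod_{i<t}g(y_i-\theta\cdot f_i)$. Its score is a sum of martingale differences, so its information matrix is $\mathcal I=J\sum_{i<t}\mathrm E_\theta f_if_i'$.

Write $f_i=f(h(\theta^0,z_i),z_i)+\Delta_ie$. By (5) and (10), $\Delta_i^2\le C\ell_i+C\eta^2\lambda_n$. The inequality $(a+b)^2\le(1+\eta)a^2+(1+\eta^{-1})b^2$ then gives

$$\sum_{i<t}\mathrm Ef_if_i'\preceq(1+\eta)(t-1)M+\big(C\eta^{-1}R_Q+C\eta(t-1)\lambda_n\big)I.$$

By (10), $\mathcal I_{\pi_Q}\preceq C_\eta\lambda_n^{-1}I$. Since $I\preceq M_n/\lambda_n$, for $t\le n$ we obtain

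$$\mathrm E\,\mathcal I+\mathcal I_{\pi_Q}\preceq(1+C\eta)J\,(t-1+t_0)M_n,\qquad t_0=C_\eta\frac{1+\lambda_nR_Q}{\lambda_n^2}. \tag{12}$$

*Step 3: Loss.* Let $x_t(z)$ be the action that the policy would take if $z_t=z$. Put $\hat\psi=x_t(z)$ if $|x_t(z)-h(\theta^0,z)|\le\sqrt\eta$, and $\hat\psi=h(\theta^0,z)$ otherwise. For $\theta\in Q$,

$$\ell(x_t(z),z,\theta)\ge(1-C\sqrt\eta)\,\tfrac12A(\theta^0,z)\,(\hat\psi-h(\theta,z))^2.$$

In the first case this follows from (5). In the second, the left side is at least $c\eta$ and the right side is at most $C\eta^2$.

Apply (9) and (12) to $\psi=h(\cdot,z)$. Then integrate over $z$, which is legitimate because $z_t$ is independent of $\theta$ and of the past. We have $\mathrm E\nabla h=\nabla h(\theta^0,z)+O(\eta)$. The resulting error is $O(\eta/\lambda_n)$, which is $O(\eta\Psi_n)$ by (6). Thus

$$\mathrm E\,\ell_t\ge\frac{(1-C\sqrt\eta)\Psi_n}{J(t-1+t_0)}.$$

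Put $w=\lambda_nR_Q$, $N=1+\lambda\sqrt n$ and $a=(1-C\sqrt\eta)\lambda_n\Psi_n/J$. Then $a\asymp1$ and $n\lambda_n^2=N^2$. Summing over $t\le n$ gives

$$w\ge a\log\Big(1+\frac{N^2}{C_\eta(1+w)}\Big).$$

Since $N\ge1$, this implies $w\ge c_\eta$. Since $a\log(1+w)\le\eta w+C_\eta$, it also implies $(1+\eta)w\ge2a\log N-C_\eta$. Together these two bounds give $w\ge c_\eta(1+\log N)$. As $\lambda_nG_n(\lambda)\le1+\log N$, we obtain

$$R_Q\ge c_\eta G_n(\lambda). \tag{13}$$

If $\lambda>0$, then $0\le\Psi-\Psi_n\le Cn^{-1/2}/(\lambda\lambda_n)$, so $(\Psi-\Psi_n)\log N\le C/\lambda_n$. The second bound on $w$ therefore gives

$$R_Q\ge(1-C\sqrt\eta)J^{-1}\Gamma_n-C_\eta/\lambda_n. \tag{14}$$

This is trivially true when $\lambda=0$.

Both (13) and (14) hold at every $\theta^0\in Q$. Integrating them over $\theta^0$ and using (11) proves the two bounds on $\mathrm ER_n$. Applying (13) at a minimizer of $\lambda$ proves the bound on $\sup_BR_n$. ∎

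**Lemma A.3.** *There is a policy such that $R_n(\theta)\le CG_n(\lambda(\theta))$ for all $n$ and all $\theta\in B$. If the shocks are normal, then for each $\zeta\in(0,1)$ it also satisfies*

$$R_n\le(1+\zeta)\sigma^2\Gamma_n+C_\zeta/\lambda_n\quad\text{on }B.$$

*Proof. Step 1: The policy.* Choose any $\bar\theta_0\in B$, and let $\xi_t=\pm1$ be independent fair coins. At date $t$ play

$$x_t=h(\bar\theta_{t-1},z_t)+s_t\xi_t,\qquad s_t^2=c_0t^{-1/2}\,1\{\lambda(\bar\theta_{t-1})\le t^{-1/2}\},$$

where $c_0\in(0,1]$ is small enough for $x_t$ to be feasible. Given the history through date $t-1$, the second-moment matrix of $f_t$ is

$$W_t=M(\bar\theta_{t-1})+s_t^2ee',$$

which the agent knows. Put $\bar\gamma_t=1/(\sqrt t+t\lambda(\bar\theta_{t-1}))$. By A1, $M+ee'\succeq cI$ on $B'$. Considering the two values of the indicator gives

$$W_t^{-1}\preceq Ct\bar\gamma_tI\preceq C\sqrt t\,I,\qquad s_t^2\le C\bar\gamma_t. \tag{15}$$

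Define

$$\tilde\theta_t=\bar\theta_{t-1}+W_t^{-1}f_t\,(y_t-\bar\theta_{t-1}\cdot f_t),\qquad\hat\theta_t=\frac1t\sum_{i\le t}\tilde\theta_i,$$

and let $\bar\theta_t$ be the point of $B'$ nearest to $\hat\theta_t$.

*Step 2: The order.* Fix $\theta\in B$ and take expectations given $\theta$. Write $\lambda=\lambda(\theta)$ and $D_t=|\bar\theta_t-\theta|$. Then $D_t$ is bounded and is at most $|\hat\theta_t-\theta|$.

The errors $\tilde\theta_t-\theta$ are martingale differences, with conditional covariance at most $(\sigma^2+CD_{t-1}^2)W_t^{-1}$. Hence

$$\Sigma_t:=\mathrm E(\hat\theta_t-\theta)(\hat\theta_t-\theta)'\preceq\frac1{t^2}\sum_{i\le t}\mathrm E\big[(\sigma^2+CD_{i-1}^2)W_i^{-1}\big]. \tag{16}$$

By (15), a first bound is $\mathrm ED_t^2\le Ct^{-1/2}$.

Let $\gamma_t=1/(\sqrt t+t\lambda)$. Lemma A.1 gives $\lambda\le2\lambda(\bar\theta_{t-1})+CD_{t-1}^2$, so

$$\bar\gamma_t\le(2+C\sqrt t\,D_{t-1}^2)\,\gamma_t.$$

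The first bound now yields $\mathrm E\bar\gamma_t\le C\gamma_t$. Insert this in (15) and (16). Since $i\gamma_i$ increases in $i$, we obtain

$$\mathrm ED_t^2\le\operatorname{tr}\Sigma_t\le C\gamma_t. \tag{17}$$

By (5), $\mathrm E\ell_t\le C\,\mathrm E(D_{t-1}^2+s_t^2)\le C\gamma_t$. Summing and using (2) proves the first claim.

*Step 3: The constant.* If $\lambda\le n^{-1/2}$, the second claim follows from $G_n\le\sqrt n\le2/\lambda_n$. So assume $\lambda>n^{-1/2}$, in which case $1/\lambda\le2/\lambda_n$. Fix a small $\eta>0$, and set $t_1=\eta^{-6}\lambda^{-2}$ and $t_2=\lceil t_1/\eta\rceil$. For $t\ge t_1$, (17) gives

$$\mathrm P(D_{t-1}>\eta\sqrt\lambda)\le\frac C{\eta^2t\lambda^2}\le\frac{C\eta}{\lambda\sqrt t}.$$

Outside this event, (7) gives $M(\bar\theta_{t-1})\succeq(1-C\eta)M(\theta)$, and so $s_t=0$. It follows that $\mathrm Es_t^2\le C\eta/(t\lambda)$.

By (15), each summand of (16) with $i\ge t_1$ is then at most $\sigma^2M^{-1}+C\eta\lambda^{-1}I$. The earlier summands are at most $Ci\gamma_iI\preceq C\lambda^{-1}I$. Thus

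$$\Sigma_t\preceq t^{-1}\big(\sigma^2M^{-1}+C\eta\lambda^{-1}I\big)\quad\text{for }t\ge t_2.$$

Rosenthal's inequality [Hall and Heyde (1980, theorem 2.12)] states that martingale differences $d_i$ satisfy

$$\mathrm E\Big|\sum d_i\Big|^6\le C\,\mathrm E\Big(\sum\mathrm E[|d_i|^2\mid\text{past}]\Big)^3+C\sum\mathrm E|d_i|^6.$$

For $d_i=\tilde\theta_i-\theta$, the conditional variances are at most $C\sqrt i$, and $|d_i|\le C\sqrt i(1+|\varepsilon_i|)$. Hence $\mathrm P(|\hat\theta_t-\theta|>\eta)\le C_\eta t^{-3/2}$.

When $|\hat\theta_t-\theta|\le\eta$ we have $\bar\theta_t=\hat\theta_t$. Averaging over the coin and using (5), we find for $t\ge t_2$ that

$$\mathrm E\ell_{t+1}\le\operatorname{tr}(H\Sigma_t)+C\eta\operatorname{tr}\Sigma_t+C\,\mathrm Es_{t+1}^2+C_\eta t^{-3/2}\le\frac{(1+C\eta)\sigma^2\Psi}t+C_\eta t^{-3/2}.$$

The last step uses $\Psi\asymp1/\lambda$. By the first claim, the dates up to $t_2$ contribute at most $C_\eta/\lambda$. Finally, $\sum_{t_2\le t<n}1/t\le2\log(1+\lambda\sqrt n)$. ∎

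*Proof of Theorems 2.1 and 2.2.* The discounted loss is the average of $R_n$ over a geometric horizon $n$ with mean $T$. The functions $G_n$, $\Gamma_n$ and $1/\lambda_n$ are concave in $n$. By Jensen's inequality, the bounds of Lemma A.3 therefore hold for the discounted loss with $T$ in place of $n$.

For the lower bounds take $n=\lceil\zeta T\rceil$. Then $\delta^{n-1}\ge1-\zeta$ and $\zeta T\le n\le2T$. Hence $G_n\ge\sqrt\zeta\,G_T$ and $1/\lambda_n\le C/\lambda_T$. Moreover

$$\Gamma_T-\Gamma_n\le\frac{C\sqrt T}{1+\lambda\sqrt{\zeta T}}\le\frac{C_\zeta}{\lambda_T}.$$

Lemma A.2 with $\zeta=1/2$ completes the proof of Theorem 2.1.

For normal shocks $J^{-1}=\sigma^2$, and the two lemmas give

$$|L(\delta)-\sigma^2\mathrm E\,\Gamma_T|\le C\zeta\,\mathrm E\,\Gamma_T+C_\zeta\,\mathrm E\,\lambda_T^{-1}.$$

It remains to show that $\mathrm E\lambda_T^{-1}=o(\mathrm E\Gamma_T)$. Since $\lambda_T\asymp\max(\kappa,T^{-1/4})^2$, Fubini's theorem gives

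$$\mathrm E\,\lambda_T^{-1}\asymp\int_{T^{-1/4}}^\infty\mu_0(\kappa\le s)\,s^{-3}\,ds. \tag{18}$$

Under the hypothesis of Theorem 2.2 this is $O(\log T)$, and $\Gamma_T/\log T\to\Psi$ almost surely. If $\mathrm E\Psi=\infty$, Fatou's lemma gives $\mathrm E\Gamma_T/\log T\to\infty$. If $\mathrm E\Psi<\infty$, which is equivalent to $\mathrm E\kappa^{-2}<\infty$, then (18) is bounded, and $\mathrm E\Gamma_T/\log T\to\mathrm E\Psi>0$ by dominated convergence. Q.E.D.

*Proof of Corollary 2.3.* By (2),

$$\mathrm E\,G_T(\lambda)\asymp1+\int_1^T\mathrm E\,\lambda_t^{-1}\,\frac{dt}t. \tag{19}$$

Insert (18), which holds under A1–A4 alone, and integrate. Q.E.D.

*Proof of Proposition 2.4.* At date $t$ the agent could switch permanently to the rule $h(\theta_{t-1},\cdot)$. Optimality and (5) give

$$\mathrm E\ell_t\le\sum_{i\ge t}\delta^{i-t}\mathrm E\ell_i\le\frac C{1-\delta}\,\mathrm E|\theta_{t-1}-\theta|^2.$$

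Sum over $t\le n$ and apply Lemma A.2. Q.E.D.

*Proof of Proposition 3.1.* (i) We use two results of Nyarko (1991, lemma 2.1 and theorem 2.2). Almost surely, the posteriors $\mu_t$ converge weakly to some $\mu_\infty$. Also, for each measurably chosen limit point $\bar f$ of the $f_t$, the support of $\mu_\infty$ lies in $\{\theta':\theta'\cdot\bar f=\theta\cdot\bar f\}$.

Let $h^0(\mu,z)$ be the one-period optimal action, and let $V(\mu)$ be its reward averaged over $z$. Both are continuous, so $\mathrm EV(\mu_t)$ converges. Compare the optimal policy with a permanent switch to $h^0(\mu_{t-1},\cdot)$ at date $t$. Since $r_{xx}\le-c$,

$$c\,\mathrm E\big(x_t-h^0(\mu_{t-1},z_t)\big)^2\le\sum_{i\ge t}\delta^{i-t}\big[\mathrm EV(\mu_{i-1})-\mathrm EV(\mu_{t-1})\big]\to0.$$

Along some deterministic subsequence the difference in actions therefore tends to zero almost surely. Along that subsequence $z_t$ has every point of $Z$ as a limit point. So for each $z$ in a countable dense subset of $Z$, the vector $\bar f=f(h^0(\mu_\infty,z),z)$ is a limit point of the $f_t$.

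At the action $h^0(\mu_\infty,z)$, all parameters in the support of $\mu_\infty$ thus give the same mean outcome. Consequently the $\mu_\infty$-average of $r_x=U_x+\beta U_y$ equals its value at the posterior mean $\theta_\infty$. By concavity, $h^0(\mu_\infty,z)=h(\theta_\infty,z)$. By continuity in $z$,

$$(\theta'-\theta_\infty)\cdot f(h(\theta_\infty,z),z)=0\quad\text{for all }z\in Z. \tag{20}$$

This holds for $\theta'=\theta$ and for every $\theta'$ in the support of $\mu_\infty$. If $\lambda(\theta_\infty)>0$, it forces $\theta'=\theta_\infty$.

(ii) Let $\lambda(\theta^0)=0$ with $\theta^0$ interior, and let $v$ be a unit null vector of $M(\theta^0)$. Take $\theta=\theta^0+\omega v$, where $\omega=\pm\eta$ with equal probabilities. Let $\omega_t$ be the posterior mean of $\omega$, and put $\Delta_t=x_t-h(\theta^0,z_t)$.

At the action $h(\theta^0,z)$ the two parameters give the same mean outcome, and $r_x=\omega v_KU_y$. The expected gain at date $t$ over this rule is therefore at most

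$$\mathrm E\big[C|\omega_{t-1}\Delta_t|-c\Delta_t^2\big]\le C\,\mathrm E\omega_{t-1}^2-c\,\mathrm E\Delta_t^2,$$

with new constants on the right.

The two conditional densities $g_\pm$ of $y_t$ are translates of each other by at most $2\eta|\Delta_t|$. If $P$ is the current probability of $\omega=\eta$, the updated probability has conditional variance

$$P^2(1-P)^2\int\frac{(g_+-g_-)^2}{Pg_++(1-P)g_-}\le2\int(\sqrt{g_+}-\sqrt{g_-})^2\le2J\eta^2\Delta_t^2.$$

Hence $\mathrm E\omega_t^2\le C\eta^4\sum_{i\le t}\mathrm E\Delta_i^2$. The discounted gain is at most

$$\Big(\frac{C\eta^4}{1-\delta}-c\Big)\sum_t\delta^{t-1}\mathrm E\Delta_t^2.$$

For small $\eta$, a policy is therefore optimal exactly when every $\Delta_t$ is zero almost surely. Such a policy reveals nothing. Q.E.D.

*Proof of Theorem 3.2.* Let $F_\tau(\theta)$ be the component of the optimal rule that is orthogonal to the affine functions on $Z$. It lies in a space of dimension $m-K+1$, and $\kappa=\|F_\tau\|$. The action at $z$ depends on $\tau$ only through $\tau(z)$, with derivative $1/A\neq0$. So $F$ has a surjective derivative in $\tau$.

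The transversality theorem [Guillemin and Pollack (1974, ch. 2)] states that a regular value of a smooth family of maps is a regular value of almost every member. Hence, for almost every $\tau$, zero is a regular value of $F_\tau$ on the interior of $B$ and on the relative interior of each face. Fix such a $\tau$.

If $F_\tau$ has no zero in $B$, then $\lambda\ge c$, and Theorem 2.1 and Proposition 3.1(i) give (a). This is necessarily so when $m-K+1>K$, that is, when $m\ge2K$.

Otherwise $F_\tau$ has a zero in the interior, because the implicit function theorem moves a regular zero on a face into the interior. Near each zero, the components of $F_\tau$ can be used as $m-K+1$ local coordinates. Compactness and A4 then give $\mu_0(\kappa\le s)\asymp s^{m-K+1}$. Now (b) follows from Theorem 2.1, Corollary 2.3 and Proposition 3.1(ii). Q.E.D.

*Proof of Proposition 4.1.* For small $\phi$ we have $h(\theta,z)=p(\alpha+\phi\cdot z,\beta)$, where $p(a,\beta)$ is the optimal action at the parameter $(a,0,\beta)\in B'$. Taylor's theorem gives $\kappa\le C|\phi|^2$. Hence $\mu_0(\kappa\le s)\ge cs^{d/2}$ for small $s$. Apply (18), (19) and Theorem 2.1. Q.E.D.

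*Proof of Theorem 4.2.* By (4), every second divided difference of $z\mapsto p(\alpha+\phi z,\beta)$ on $Z$ has absolute value at least $c\phi^2$. Three independent draws of $z$ are separated by some fixed distance with positive probability. On that event, any affine function misses the price by at least $c\phi^2$ at one of the three draws. So $\kappa\ge c\phi^2$, and Taylor's theorem gives $\kappa\asymp\phi^2$.

Corollary 2.3 with $\nu=1/2$ proves (ii). Part (iii) follows from Proposition 2.4, because errors of order $o(t^{-5/8})$ would sum to $o(n^{3/8})$.

For (i), fix a belief $\mu$ and let $x(z)$ be its one-period optimal price. This price lies between full-information prices. Those are interior on the convex hull of $Z$ because $p_a>0$, so $x(z)$ is interior. With $q=\alpha+\phi z+\beta x(z)$, the first-order condition is $\mathrm E_\mu[q+\beta x-\beta\,\mathrm{MC}(q)]=0$. Differentiating once and twice in $z$ gives

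$$\mathrm E_\mu[(1-\beta\,\mathrm{MC}')\dot q+\beta\dot x]=0,\qquad\ddot x\,\mathrm E_\mu[2\beta-\beta^2\mathrm{MC}']=\mathrm E_\mu[\beta\,\mathrm{MC}''\dot q^2].$$

Suppose $\ddot x=0$ at some $z$. Then $\dot q=\phi+\beta\dot x=0$ $\mu$-almost surely. The first identity gives $\dot x=0$, so $\mu$ is concentrated on $\{\phi=0\}$. This proves the first assertion.

If learning is incomplete, (20) requires $\lambda(\theta_\infty)=0$. The posterior mean of $\phi$ is then zero, and $h(\theta_\infty,\cdot)$ is constant. In that case (20) forces the true $\phi$ to be zero, which has probability zero. Q.E.D.

*Proof of Theorem 4.3.* Suppose $\kappa=0$ at a parameter with $\phi\ne0$. Since $Z$ has nonempty interior, $p_{aa}$ vanishes on an interval. By (4) and analyticity, $\mathrm{MC}''\equiv0$, which is excluded. So $\kappa$ is bounded below outside any neighborhood of $\{\phi=0\}$, and only small $\phi$ matter.

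Consider the polynomials in $z$ of degree at most $j+2$ that have no affine part. On this finite-dimensional space, the distance from the affine functions is a norm. Expanding $p(\alpha+\phi\cdot z,\beta)$ to degree $j+2$ therefore gives, for small $\phi$,

$$\kappa\asymp\sum_{i=2}^{j+2}|\partial_a^ip(\alpha,\beta)|\,|\phi|^i. \tag{21}$$

To see that the remainder $O(|\phi|^{j+3})$ is negligible, note that by (4) the displayed derivatives have no common zero. The sum is thus at least $c|\phi|^{j+2}$.

Where $q(\alpha,\beta)$ is away from the finitely many zeros of $\mathrm{MC}''$, (21) gives $\kappa\asymp|\phi|^2$. This region contributes order $s^{d/2}$ to $\mu_0(\kappa\le s)$.

Near a zero $q_0$ of order $k$, put $w=|q(\alpha,\beta)-q_0|$. By (4), $|\partial_a^{2+i}p|\le Cw^{k-i}$ for $0\le i\le k$, with matching lower bounds for $i=0$ and $i=k$. So (21) becomes

$$\kappa\asymp|\phi|^2(w+|\phi|)^k.$$

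By A4 we may compute with Lebesgue measure. Since $q_a\asymp1$ and $q_0$ is interior to $\mathcal Q$, the density of $w$ is bounded above and below near zero. Given $w$, the condition $\kappa\le s$ amounts, up to constants, to

$$|\phi|\le\min\{s^{1/(k+2)},\ (s/w^k)^{1/2}\}.$$

The contribution of this zero therefore has order

$$s^{(d+1)/(k+2)}+s^{d/2}\int_{s^{1/(k+2)}}^1w^{-kd/2}\,dw\asymp\begin{cases}s^{d/2},&kd<2,\\ s^{d/2}\log(1/s),&kd=2,\\ s^{(d+1)/(k+2)},&kd>2.\end{cases}$$

The largest contribution comes from $k=j$, and Corollary 2.3 completes the proof. Q.E.D.
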